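\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}

\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\up}{\mathit{up}}
\newcommand{\down}{\mathit{down}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\work}{\mathsf{work}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\act}[1]{\textsc{#1}}

\begin{document}

\title{Self-Stabilizing BFS Spanning Trees in a Near-Linear Number of
  Moves, with Identifiers or Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Self-Stabilizing BFS in a Near-Linear Number of Moves}
\institute{}
\maketitle

\begin{abstract}
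We show that a BFS spanning tree of a rooted $n$-node network can be
built in a silent and self-stabilizing way with $O(n\log n)$ moves, in
the atomic-state model and under the distributed unfair daemon. This is
optimal up to the logarithmic factor. The algorithm of Dolev \emph{et
al} can need exponentially many moves, and the best earlier bound in $n$
that we know of is $O(n^3)$. Our bound uses large local states. It is
deterministic if nodes have identifiers. It holds in expectation in
anonymous networks if the root is randomized and a bound $N\ge n$ is
known. In both cases it extends to every computable static task. With
only $O(\log^2N)$ bits per node, a randomized algorithm builds a BFS tree
in $O(n\log^6N)$ expected moves. The main tool is a schedule of probes
towards the root that stops a corrupted computation after an amount of
work nearly proportional to the number of nodes it occupies.
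\end{abstract}

\section{Introduction}

A self-stabilizing algorithm \cite{Dij74} recovers from any corruption of
its variables. The cost of recovery is measured in rounds, which count
time, and in moves, which count the state changes of all the nodes. Moves
measure work, since every new state has to be made known to the
neighbors. They are hard to control under the unfair daemon, which may
keep a corrupted node asleep while the rest of the network acts on what
this node displays.

The breadth-first search (BFS) spanning tree is the standard test case.
Altisen and Bozga \cite{AB25} recently gave a constructive,
machine-checked proof that the BFS algorithm of Dolev, Israeli and Moran
\cite{DIM93} converges under the unfair daemon. They point to its
complexity, known to be at least exponential \cite{DJ16}, as the next
object of study. We address the underlying question: how many moves does
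the \emph{problem} require?

There is a natural obstacle at $n^2$. A corrupted node can pretend to be
connected to the root. The daemon lets a large part of the network attach
to it, and only then wakes it up, so that this work is lost. It can
repeat the scenario with $\Theta(n)$ corrupted nodes. Asking the root to
approve each attachment prevents this, but already costs $\Theta(n^2)$
moves on a path. We show that the obstacle can be avoided.

\paragraph{Related Work.}
Let $D$ be the diameter and $\Delta$ the maximum degree. Devismes and
Johnen \cite{DJ16} proved that the algorithm of \cite{DIM93} is optimal
in rounds, but exponential in steps even when its variables are bounded.
Polynomial BFS constructions take $O(\Delta n^3)$ steps \cite{CDV09}, or
$O(n^6)$ steps and $O(D^2)$ rounds \cite{CRV19}, or $O(n^4)$ steps
\cite{DIJ17}. The transformer of Devismes, Ilcinkas, Johnen and Mazoit
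\cite{DIJM23} gives $O(n^3)$ moves and $O(D)$ rounds. Its error recovery,
like their small-memory unison \cite{DIJM25}, takes $O(\min(n^3,n^2B))$
moves when a suitable bound $B\ge D$ is known. For arbitrary spanning
trees, the known bounds are $O(n^2)$ \cite{Cou09} and $O(nD)$
\cite{KK05}. We are not aware of a bound that is $o(n^2)$ on all networks
for any spanning tree construction under the unfair daemon, even with
identifiers, randomization and unbounded memory.

Near-linear work has been reached in other models. D\'efago \emph{et al}
\cite{DEKMT20} build a spanning tree with $\tilde O(n)$ messages by a
randomized self-stabilizing algorithm. It is synchronous and detects
faults with timeouts, which an unfair daemon rules out. Sudo, Ooshita and
Kamei \cite{SOK20} explore a graph with corrupted whiteboards in an
expected number of moves linear in the number of edges. They assume that
there is exactly one agent, whereas our main difficulty is that faults
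create many spurious ones.

We reuse several known devices. Corrupted trees are erased from the top,
as in \cite{ACDDP17,DIJ17}. Sending questions towards the root comes from
\cite{CDV09,CRV19}. A traversal recognizes its own nodes by a list of
identifiers \cite{CDPV06} or by a fresh color \cite{Var00,SOK20}. A map
of the network serves as a universal certificate, as in \cite{BFP14}. Our
probes are close in spirit to the multi-scale accounting of the
fault-free resource controller of \cite{AAPS96}, and to the zigzagging
head of the reliable Turing machine of \cite{CG21}. The fault-free BFS
procedure of Section~\ref{sec:small} adapts the use of sparse covers
\cite{AP90} and random shifts \cite{MPX13} in low-energy and asynchronous
BFS \cite{CDHP20,DH22,GT23}.

\paragraph{Contributions.}
We give silent self-stabilizing BFS algorithms for rooted networks under
the distributed unfair daemon, with the following guarantees
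(Theorem~\ref{thm:bfs}).
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\hline
Network & Algorithm & Bits per node & Moves\\
\hline
identified & deterministic & unbounded & $O(n\log n)$\\
anonymous, $N\ge n$ known & randomized & unbounded & $O(n\log n)$ expected\\
anonymous, $N\ge n$ known & randomized & $O(\log^2N)$ & $O(n\log^6N)$ expected\\
anonymous & deterministic & unbounded & $O(n^2\log n)$\\
\hline
\end{tabular}
\end{center}
No bound depends on the initial values. Since all nodes may start with a
wrong distance, $n$ moves are necessary. The last line uses neither
identifiers, nor randomness, nor global knowledge, as in \cite{AB25}. Two
further results come with the method.
\begin{itemize}
\item The first two lines hold for every computable static task. In the
  setting of the second line, an arbitrary spanning tree takes
  $O(n\log n)$ expected moves with only $O(\log N)$ bits per node
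  (Corollary~\ref{cor:tasks}).
\item All these algorithms come from one transformer for sequential
  recursive programs (Theorem~\ref{thm:main}). The $t$-th call of the
  program must be approved by its $2^{k+1}$ nearest callers, or by all of
  them up to the root, where $2^k$ is the largest power of two dividing
  $t$. The amortized cost is logarithmic. Yet a corrupted call stack of
  height $z$ makes fewer than $2z$ calls, whatever its variables contain.
\end{itemize}
Our algorithms are sequential in nature. They do not achieve the $O(D)$
rounds of \cite{DIM93,DIJM23}, and the only round bounds we claim are the
move bounds themselves.

\paragraph{Organization.}
Section~\ref{sec:model} defines the model and the problem, and
Section~\ref{sec:framework} presents the transformer.
Section~\ref{sec:proof} proves the results from two propositions. The
first concerns probes and is proved in Section~\ref{sec:probes}. The
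second provides a BFS program with small memory and is proved in
Section~\ref{sec:small}. Section~\ref{sec:conclusion} lists open
questions.

\section{BFS Spanning Trees in the Atomic-State Model}
\label{sec:model}

The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes
and a distinguished root $r$. A node designates its neighbors by port
numbers. As usual (see, e.g., \cite{DIJ17}), it can tell whether a
pointer held by a neighbor designates itself. The network is
\emph{identified} if nodes have distinct constant identifiers, and
\emph{anonymous} otherwise. Logarithms are in base 2.

An algorithm is a list of guarded actions. An action reads the states of
a node and of its neighbors, and writes the state of that node. A node is
\emph{enabled} if one of its guards holds, and a configuration is
\emph{terminal} if no node is enabled. In each \emph{step}, the
\emph{distributed unfair daemon} selects any nonempty set of enabled
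nodes, and each of them simultaneously executes one action. Each of these
actions is a \emph{move}. An \emph{execution} is a maximal sequence of
steps from an arbitrary configuration.

In a randomized algorithm, actions may draw random values but guards may
not. The initial configuration is fixed before any draw. The daemon knows
the whole past, including all earlier draws, but not the future ones. An
algorithm is \emph{silent and self-stabilizing} if all its terminal
configurations satisfy the specification and all its executions are
finite (with probability 1 if it is randomized).

In the BFS problem, the state of each node $p$ determines a natural
number $p.d$ and, if $p\ne r$, a neighbor $p.\mathit{par}$. Let
$\Good(r)$ be the predicate $r.d=0$. For $p\ne r$, let $\Good(p)$ be
\[
 p.d \;=\; 1+\min\{q.d \mid q \text{ is a neighbor of } p\}
     \;=\; 1+p.\mathit{par}.d .
\]
Thus $\Good(p)$ says that $p$ would be disabled in the algorithm of
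Dolev \emph{et al}. If it holds everywhere, following parents gives
$p.d\ge\dist(p,r)$, and following a shortest path gives
$p.d\le\dist(p,r)$. The parents then form a BFS tree. We therefore take
``$\Good$ holds at every node'' as the specification. The transformer
below works equally with any other predicate $\Good(p)$ on the outputs of
$p$ and of its neighbors.

\section{The Stabilizing Framework}
\label{sec:framework}

\subsection*{Programs}

Fix a number of \emph{layers} $\Lambda\ge1$ and a \emph{quota} $Q\ge0$.
In identified networks we only use $\Lambda=1$. Each node $p$ has a
\emph{board} and $\Lambda$ \emph{slots} $(p,0),\dots,(p,\Lambda-1)$. The
slot $(p,0)$ is the \emph{home} slot of $p$, and the others are
\emph{auxiliary}. We write $\rho=(r,0)$. Two distinct slots are
\emph{adjacent} if their nodes are equal or neighbors.

A \emph{program} is a sequential recursive procedure whose activations
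are stored in slots. It starts in $\rho$, with a fixed memory and blank
boards. A node is \emph{visited} if it is $r$ or its home slot has been
called. An \emph{instruction} executed in a slot of $p$ reads the memory
of that slot, the board of $p$, the set of visited neighbors of $p$, and
their boards. It may draw random values. It rewrites the memory of the
slot and the board of $p$, and then either \emph{calls} an adjacent slot
or \emph{returns}. A callee starts with a copy of the caller's memory.
When it returns, the caller's memory is updated by a fixed function of
the two memories. An auxiliary slot never calls a home slot. Instructions
are defined on all inputs; on meaningless ones they simply return.

When $\rho$ returns, its memory is copied to all home slots. The output
of a node is a function of its board and of the memory of its home slot.
This fault-free run \emph{succeeds} if
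\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item a home slot is called only when its node is not visited;
\item an auxiliary slot is called only when it is not on the call stack
  and its node is visited, and each node receives at most $Q$ such calls;
\item in the end all nodes are visited and satisfy $\Good$.
\end{enumerate}

\subsection*{The Algorithm $\Stab(P)$}

We turn a program $P$ into a distributed algorithm $\Stab(P)$. Each slot
is either \emph{free} or holds a \emph{record} with the following fields:
\begin{itemize}
\item an adjacent slot $\up$ (the caller) and a depth
  $\dep\in\mathbb N$, except that $\rho$ has no caller and has depth $0$;
\item a mode, which is one of $\work$, $\ok$, $\ask(j)$ with $j\ge1$, or
  one of the \emph{final} modes $\ret$, $\done$, $\alarm$;
\item a pointer $\down$, which is $\bot$ or an adjacent slot (the callee);
  it is $\bot$ in final modes, and never leads from an auxiliary slot to
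  a home slot;
\item a call counter $t\in\mathbb N$, the memory $\mem$, and a set $K$ of
  keys;
\item in home slots only, the board of the node and a counter
  $\cnt\in\{0,\dots,Q\}$.
\end{itemize}
In identified networks, the \emph{key} of a record is the identifier of
its node, and $K$ is a finite set containing this key. In anonymous
networks, $K$ consists of one integer, the \emph{color}, which is the key
of the record. These conditions define the domain of the states, so they
hold in every configuration.

A slot $x$ \emph{knows} a slot $z$ if $z$ holds a record whose key is in
$x.K$. A call from $x$ to $z$ is \emph{refused} in two cases: if $x$
knows $z$; or if $z$ is auxiliary and the home slot of its node either is
not known by $x$ or has $\cnt=Q$.

Let $x\ne\rho$ hold a record, and let $y=x.\up$. Suppose that $y$ holds a
record and that $x.\dep=y.\dep+1$. Then:
\begin{itemize}
\item $x$ is \emph{linked} to $y$ if $y.\down=x$, $y.K\subseteq x.K$, and
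  the modes of $(y,x)$ are one of the pairs
  \begin{gather*}
   (\work,\work),\ (\work,\ok),\ (\work,\ask),\ (\work,\ret),\\
   (\ok,\ok),\ (\ok,\ask),\ (\ask,\ask),
  \end{gather*}
  where each $\ask$ stands for any $\ask(j)$;
\item $x$ is \emph{kept} by $y$ if $y.\down\ne x$, $x.K\subseteq y.K$,
  both are home slots, and the mode of $x$ is final.
\end{itemize}
Any other slot $x\ne\rho$ that holds a record is an \emph{orphan}. Linked
slots form call stacks. Kept slots are home slots that have returned and
stay reserved. All these predicates can be evaluated by both nodes
concerned.

\begin{algorithm}[t]
\small
\act{Erase}: \textbf{if} $x$ is an orphan, or $x=\rho$ has mode $\alarm$,
\textbf{then} free $x$.

\smallskip
\emph{All other actions require that $x$ is not an orphan and that no
orphan $z$ has $z.\up=x$.}

\smallskip
\act{Start}: \textbf{if} $x=\rho$ is free, \textbf{then} create a record
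with mode $\work$, $t=0$ and the initial memory of $P$. The set $K$
consists of the identifier of $r$, or of a new color.

\smallskip
\act{Join}: \textbf{if} $x\ne\rho$ is free, some $y$ in mode $\work$ has
$y.\down=x$, and this call is not refused, \textbf{then} take the first
such $y$ and create a record with $\up=y$, $\dep=y.\dep+1$, $t=y.t+1$,
mode $\ask(b(t))$, $\mem=y.\mem$, and $K=y.K$ (plus the identifier of the
node, if any). If $x$ is auxiliary, increment $\cnt$ at its node.

\smallskip
\act{Ask}: \textbf{if} $x$ has mode $\work$ and a slot in mode $\ask(j)$
is linked to $x$, \textbf{then} take mode $\ok$ if $j=1$ or $x=\rho$, and
mode $\ask(j-1)$ otherwise.

\smallskip
\act{Ok}: \textbf{if} $x$ has mode $\ask$, and $x=\rho$ or $x.\up$ has
mode $\ok$, \textbf{then} take mode $\ok$.

\smallskip
\act{Resume}: \textbf{if} $x$ has mode $\ok$, no slot in mode $\ask$ is
linked to $x$, and $x=\rho$ or $x.\up$ has mode $\work$, \textbf{then}
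take mode $\work$.

\smallskip
\act{Run}: \textbf{if} $x$ has mode $\work$ and $x.\down=\bot$,
\textbf{then} execute one instruction of $P$, provided that $x$ knows the
home slot of its own node. A neighbor counts as visited if $x$ knows its
home slot. If the instruction calls $z$ and this call is not refused, set
$\down:=z$. In all other cases take mode $\ret$.

\smallskip
\act{Cancel}: \textbf{if} $x$ has mode $\work$, $x.\down$ is a slot not
linked to $x$, and the call to it is refused, \textbf{then} set
$\down:=\bot$ and take mode $\ret$.

\smallskip
\act{Collect}: \textbf{if} a slot $z$ in mode $\ret$ is linked to $x$,
\textbf{then} copy $z.t$ and $z.K$, update $\mem$ from $z.\mem$ as in
$P$, and set $\down:=\bot$.

\smallskip
\act{Done}: \textbf{if} $x$ has mode $\ret$, and $x=\rho$ or $x$ is kept
by a slot in mode $\done$ or $\alarm$, \textbf{then} take mode $\done$
and, if $x\ne\rho$, copy $x.\up.\mem$.

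\smallskip
\act{Alarm}: \textbf{if} $x=(p,0)$ has mode $\done$, and
(i) $x$ keeps a slot in mode $\alarm$, or
(ii) the home slot of some neighbor is free, or
(iii) the home slots of all neighbors have mode $\done$ and $\Good(p)$
fails, \textbf{then} take mode $\alarm$.
\caption{$\Stab(P)$, actions of a slot $x$.}
\label{alg}
\end{algorithm}

The actions are given in Algorithm~\ref{alg}. A selected node executes
one enabled action of one of its slots, the first in some fixed order. A
new record has $\down=\bot$ and, in a home slot, a blank board and
$\cnt=0$. The choice of colors is specified in Theorem~\ref{thm:main}.
The \emph{budget} of the call numbered $t\ge1$ is
\[
 b(t)=2^{k+1},\qquad\text{where $2^k$ is the largest power of two
 dividing $t$.}
\]
A slot that has just joined may not run at once. Its question first
climbs the stack (\act{Ask}) until the budget is spent or $\rho$ is
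reached, and the answer then comes back (\act{Ok}, \act{Resume}). We call
these three kinds of moves \emph{probe moves}. When the program ends,
\act{Done} turns on the local checks. \act{Alarm} reports a failure to
$\rho$, which then starts again.

When $N\ge n$ is known, we use the following \emph{bounded version}. Let
$2^\kappa$ be the least power of two that is at least $\Lambda N$. The
counter $t$ is stored modulo $2^\kappa$, and $b(t)=2\gcd(t,2^\kappa)$.
Modes $\ask(j)$ have $j\le2^{\kappa+1}$. Depths are at most $2^\kappa$,
and \act{Join} also requires $y.\dep<2^\kappa$. Colors lie in
$\{1,\dots,2\Lambda N\}$. Apart from $\mem$, $\cnt$ and the board, a
record then has $O(\log(\Lambda N))$ bits. All proofs cover both
versions.

\subsection*{A BFS Program in the Framework}

The program $\mathsf{Map}$ is a depth-first search with $\Lambda=1$ and
$Q=0$. Its memory holds the next unused number and a set of adjacency
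lists. A node that is called takes the next number and writes it on its
board; the root takes $0$. While the node has an unvisited neighbor, it
calls one, and adopts the memory that is returned. It then adds to the
memory the list of its neighbors' numbers, in port order, and returns.
The final memory is a map of $G$. Each node reads its distance and a BFS
parent from this map and its own number. So $\mathsf{Map}$ is
deterministic and always succeeds. The map has $O(|E|\log n)$ bits.

\section{Overview of the Proof}
\label{sec:proof}

An \emph{attempt} is the lifetime of one record in $\rho$, possibly the
initial one. We first bound the number of moves in terms of the number of
attempts. We then describe the terminal configurations, and finally show
that there are few attempts. The starting point is that corrupted pieces
never combine with one another.

\begin{lemma}\label{lem:stable}
Consider a step, and a slot $x$ that has $x.\up=y$ before the step or
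joins $y$ during it.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $x$ is an orphan, it is erased or remains an orphan.
\item If $x$ is linked, is kept, or joins, and $y$ is erased, then $x$
  becomes an orphan.
\item If $y$ is not erased, a kept $x$ remains kept, and a joining $x$
  becomes linked.
\item If $y$ is not erased, a linked $x$ remains linked unless $y$
  executes \act{Collect}. In that case $x$ has mode $\ret$. It becomes
  kept if $x$ and $y$ are home slots, and an orphan otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Boards and the counters $\cnt$ play no part in the definitions of linked
and kept slots, so only the actions of $x$ and $y$ matter.

(i) Neither $x$ nor $y$ can execute anything but \act{Erase}.

(ii) After the step, $y$ is free and $x$ is not.

(iii) A kept $x$ can only pass to another final mode, and $y.K$ can only
grow. Moreover $y$ knows $x$, so \act{Run} cannot set $y.\down$ to $x$.
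If $x$ joins, then $y$ has mode $\work$, has $\down\ne\bot$, has no slot
linked to it, and its call is not refused. Hence $y$ does not move, and
the new record is linked to it.

(iv) The table lists all actions, other than the erasure of $y$, that may
be enabled at $x$ or $y$.
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\hline
Modes of $(y,x)$ & Possible action & New modes\\
\hline
$(\work,\work)$ & $x$: \act{Ask} & $(\work,\ask)$, $(\work,\ok)$\\
$(\work,\work)$ & $x$: \act{Run}, \act{Cancel}, \act{Collect}
                & $(\work,\work)$, $(\work,\ret)$\\
$(\work,\ask)$ & $y$: \act{Ask} & $(\ask,\ask)$, $(\ok,\ask)$\\
$(\ask,\ask)$ & $y$: \act{Ok} & $(\ok,\ask)$\\
$(\ok,\ask)$ & $x$: \act{Ok} & $(\ok,\ok)$\\
$(\ok,\ok)$ & $y$: \act{Resume} & $(\work,\ok)$\\
$(\work,\ok)$ & $x$: \act{Resume} & $(\work,\work)$\\
$(\work,\ret)$ & $y$: \act{Collect} & $(\work,\ret)$\\
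\hline
\end{tabular}
\end{center}
For each pair of modes only one of the two slots can move. Outside the
last row, $y.\down$ and $y.K$ are unchanged and $x.K$ can only grow, so
$x$ remains linked. In the last row, $y.K=x.K$ and $y.\down=\bot$ after
the step. \qed
\end{proof}

A \emph{thread} is a maximal sequence $x_1,\dots,x_\ell$ of occupied
slots in which each $x_{i+1}$ is linked to $x_i$. Its \emph{top} is $x_1$
and its \emph{bottom} is $x_\ell$. Depths increase along links, so the
threads partition the occupied slots. By Lemma~\ref{lem:stable}, a thread
can be followed through an execution. It loses its top by \act{Erase},
loses its bottom by \act{Collect}, gains a new bottom by \act{Join}, and
never merges with another thread. It ends when it has no slot left.

The thread of $\rho$ is the \emph{main thread} of the current attempt. It
consists of $\rho$ alone when $\rho$ is erased. A \emph{stray thread} is
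a thread of the initial configuration whose top is an orphan. Every other
thread is a single slot that was initially kept or has been collected.
Such a slot has a final mode, so it makes no probe move and nothing joins
it.

The following proposition is the core of the argument. It is proved in
Section~\ref{sec:probes}.

\begin{quote}
\begin{proposition}\label{prop:probes}~
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If a thread never has more than $L$ slots and receives $c$ joins,
  then its slots make $O(L+c\log(2L))$ probe moves.
\item If, in some configuration, a thread has $z$ slots and its top is an
  orphan, then it receives fewer than $2z$ joins afterwards.
\end{enumerate}
\end{proposition}
\end{quote}

Let $W=(Q+\Lambda)\,n\log(\Lambda n)$.

\begin{lemma}\label{lem:count}
A finite prefix of an execution that contains $A$ attempts has
$O((A+1)W)$ moves.
\end{lemma}
\begin{proof}
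We first count records. Auxiliary slots do not call home slots, so in a
thread all slots above a home slot are home slots. By
Lemma~\ref{lem:stable} and induction on the depth, a home slot of the
main thread other than $\rho$ stays linked or kept until $\rho$ is
erased. Each attempt therefore creates at most $n$ home records.

Consider a stray thread just before a home slot joins it for the first
time. It then consists only of home slots, all holding initial records.
By Proposition~\ref{prop:probes}(b), it receives fewer than twice that
many joins from then on. So the stray threads together create at most
$2n$ home records. With the initial ones, there are at most $(A+3)n$ home
records. Each auxiliary join increments $\cnt$ in one of them. Hence the
total number of records is
\[
 R\le\Lambda n+(Q+1)(A+3)n .
\]

Each record is created, erased and collected at most once. It enters each
of the three final modes at most once. Apart from probe moves, this
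leaves the moves \act{Run} that set $\down$. Between two of them by the
same record, this record executes \act{Collect}, so there are at most
$2R$ of them. In all, at most $8R$ moves are not probe moves.

A stray thread with initially $z$ slots never has more than $3z$ slots,
and these numbers $z$ sum to at most $\Lambda n$. No thread has more than
$\Lambda n$ slots, and there are at most $R$ joins. By
Proposition~\ref{prop:probes}(a), the number of probe moves is
$O((A+1)\Lambda n+R\log(\Lambda n))$. \qed
\end{proof}

\begin{lemma}\label{lem:terminal}
In a terminal configuration, all home slots have mode $\done$, their
pointers $\up$ form a spanning tree rooted at $r$, and $\Good$ holds at
every node.
\end{lemma}
\begin{proof}
There is no orphan, since \act{Erase} is disabled. The slot $\rho$ is
occupied, since \act{Start} is disabled, and its mode is not $\alarm$.
From every occupied slot, the pointers $\up$ lead to $\rho$, because
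depths decrease. No slot is linked to a kept slot. So this path consists
of kept slots, along which $K$ grows, followed by a part of the main
thread. Since $K$ also grows down the main thread, its bottom $y$ knows
every occupied slot.

Suppose that $\rho$ does not have mode $\done$. From top to bottom, the
modes of the main thread then form a word in $\work^*\ok^*\ask^*$ or in
$\work^*\ret$. In each case some action is enabled.
\begin{itemize}
\item If $\ask$ occurs, the first slot in this mode can execute \act{Ok},
  or its caller can execute \act{Ask}.
\item If $\ok$ occurs but $\ask$ does not, the first slot in mode $\ok$
  can execute \act{Resume}.
\item If $y$ has mode $\ret$, its caller can execute \act{Collect}, or
  $y=\rho$ can execute \act{Done}.
\item Otherwise all modes are $\work$. If $y.\down=\bot$, then \act{Run}
  is enabled. If the call of $y$ is refused, then \act{Cancel} is
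  enabled. If it is not refused, its target is unknown to $y$, hence
  free, and can execute \act{Join}. In the bounded version this uses
  $y.\dep<\Lambda n\le2^\kappa$.
\end{itemize}
So $\rho$ has mode $\done$, and all other occupied slots are kept. A slot
of least depth in mode $\ret$ could execute \act{Done}, so there is none.
The caller of a slot of least depth in mode $\alarm$ could then execute
\act{Alarm}, so there is none either. Thus all occupied slots have mode
$\done$. By case (ii) of \act{Alarm} and connectivity, all home slots are
occupied. By case (iii), $\Good$ holds everywhere. \qed
\end{proof}

An attempt is \emph{fresh} if it begins with \act{Start} and, in
anonymous networks, no record has its color just before that step.

\begin{lemma}\label{lem:fresh}
Consider a fresh attempt, and fix the random values supplied to the
successive instructions of its main thread. If the fault-free run of $P$
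with these values succeeds, this attempt is the last one.
\end{lemma}
\begin{proof}
Call a record \emph{genuine} if it is created by this \act{Start} or by a
join to this main thread. As in Lemma~\ref{lem:count}, genuine home
records last as long as the attempt. We show by induction on the steps
that the attempt follows the fault-free run: the main thread is its call
stack, the genuine home records are those of the visited nodes, their
boards are those of the run, and their counters $\cnt$ count its
auxiliary calls.

In identified networks, \act{Join} and \act{Collect} ensure that the set
$K$ of the bottom consists exactly of the identifiers of the visited
nodes. There are no auxiliary slots, so a board is written only by its
own record.

In anonymous networks, a record has the color of the attempt if and only
if it is genuine. Indeed, a record never changes its color, \act{Join}
copies the color of a slot in mode $\work$, and genuine records in this
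mode belong to the main thread. So no other record knows a genuine home
slot, and none can alter its board or cause its counter to increase.

In both cases, the bottom knows exactly the slots with genuine records. A
genuine auxiliary record that is collected becomes an orphan pointing to
the bottom, so it is erased before the next \act{Run} of the thread. Each
such \act{Run} therefore sees the same data as the fault-free run. By
(S1) and (S2), its call is not refused, neither at that time nor while it
waits for the callee to join. This completes the induction.

No genuine record executes \act{Done} before $\rho$ does. At that point
the run has ended, so by (S3) all home slots are genuine. Each of them
receives the final memory of $\rho$ when it takes mode $\done$. Cases
(ii) and (iii) of \act{Alarm} never apply, and so neither does case (i).
Hence $\rho$ is never erased. \qed
\end{proof}

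\begin{theorem}\label{thm:main}
Let $P$ be a program with $\Lambda$ layers and quota $Q$. In each of the
following cases, $\Stab(P)$ is silent and self-stabilizing under the
distributed unfair daemon.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The network is identified, $\Lambda=1$, and $P$ is deterministic
  and succeeds. Every execution then has $O(W)$ moves.
\item The network is anonymous, $N\ge n$ is known, \act{Start} draws its
  color uniformly from $\{1,\dots,2\Lambda N\}$, and $P$ succeeds with
  probability at least $1/2$. The expected number of moves is then
  $O(W)$. For every integer $k\ge1$, the number of moves is $O(kW)$ with
  probability at least $1-(3/4)^k$.
\item The network is anonymous, $\Lambda=1$, $P$ is deterministic and
  succeeds, and \act{Start} increments an unbounded variable of the root,
  stored outside $\rho$, and uses it as the color. Every execution then
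  has $O(nW)$ moves.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:count} and~\ref{lem:terminal}, it suffices to bound
the total number $A$ of attempts. At most one of them does not begin with
\act{Start}.

(a) The first attempt that begins with \act{Start} is fresh. By
Lemma~\ref{lem:fresh}, $A\le2$.

(b) A configuration contains at most $\Lambda n$ colors. Given the past,
each \act{Start} thus opens a fresh attempt with probability at least
$1/2$. We may regard the random values of its main thread as drawn at
that moment, independently of the color, and hidden until they are used.
By Lemma~\ref{lem:fresh}, the attempt is the last one with probability at
least $1/4$, whatever the daemon does. Hence $\Pr[A>k+1]\le(3/4)^k$.

(c) The colors chosen by \act{Start} are distinct. If one of them is
already present when it is chosen, it is therefore one of the at most $n$
initial colors. Hence $A\le n+2$. \qed
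\end{proof}

To save memory we replace $\mathsf{Map}$ by the following program, which
is constructed in Section~\ref{sec:small}.

\begin{quote}
\begin{proposition}\label{prop:small}
Given $N\ge n$, there is a randomized BFS program with
$\Lambda=O(\log N)$ and $Q=O(\log^5N)$ that succeeds with probability at
least $1/2$. It uses $O(\log N)$ bits of memory per slot and $O(\log^2N)$
bits per board.
\end{proposition}
\end{quote}

\begin{theorem}\label{thm:bfs}
Under the distributed unfair daemon, the BFS spanning tree problem in
rooted networks has silent self-stabilizing algorithms of the following
kinds:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item deterministic, for identified networks, with unbounded variables
  and $O(n\log n)$ moves;
\item randomized at the root only, for anonymous networks with $N\ge n$
  known, with unbounded variables and $O(n\log n)$ expected moves;
\item randomized, for anonymous networks with $N\ge n$ known, with
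  $O(\log^2N)$ bits per node and $O(n\log^6N)$ expected moves;
\item deterministic, for anonymous networks, with unbounded variables and
  $O(n^2\log n)$ moves.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\mathsf{Map}$ we have $W=n\log n$, so the three cases of
Theorem~\ref{thm:main} give (1), (2) and (4). For the program of
Proposition~\ref{prop:small} we have $W=O(n\log^6N)$. In the bounded
version, a node stores one board and $O(\log N)$ records whose other
fields have $O(\log N)$ bits. So Theorem~\ref{thm:main}(b) gives (3).
\qed
\end{proof}

A \emph{computable static task} is given by a total computable function.
It takes a connected rooted graph with numbered nodes, port numbers and
constant inputs at the nodes, and returns a valid output for each node.

\begin{corollary}\label{cor:tasks}
Items (1), (2) and (4) of Theorem~\ref{thm:bfs} hold for every computable
static task. For the construction of an arbitrary spanning tree, item (2)
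holds with $O(\log N)$ bits per node.
\end{corollary}
\begin{proof}
Let $\mathsf{Map}$ also record the inputs, and let each node output the
map and its own number. Let $\Good(p)$ state that:
\begin{itemize}
\item $p$ and its neighbors hold the same map $H$, a connected simple
  graph;
\item the number of $p$ is a vertex of $H$ that has the input of $p$, and
  whose adjacency list is the list of the numbers of the neighbors of
  $p$, in port order;
\item this number is $0$ if and only if $p=r$.
\end{itemize}
The fault-free run satisfies $\Good$. Conversely, if $\Good$ holds
everywhere, the numbering is a homomorphism $G\to H$ that is bijective on
each neighborhood. The edges of $G$ above an edge of $H$ then form a
perfect matching between the preimages of its two ends. Since $H$ is
connected, all preimages have the same size. The preimage of $0$ is
$\{r\}$, so the numbering is an isomorphism. Each node obtains its output
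by applying the function of the task to $H$.

For a spanning tree, use a depth-first search without memory or boards,
take $\Good$ to be true, and output $\up$. This is correct by
Lemma~\ref{lem:terminal}. \qed
\end{proof}

\section{The Cost and the Effect of Probes}
\label{sec:probes}

This section proves Proposition~\ref{prop:probes}. We fix a thread. The
steps in which it receives a join cut its lifetime into \emph{periods}.
We first study one period, and then the sequence of budgets.

\subsection{Probes Within a Period}

When a slot $x$ joins, its caller has mode $\work$. By the list of
allowed pairs, so have all the slots above the caller. None of them can
execute anything but \act{Erase} in this step. So the next period starts
with $x$ in mode $\ask(b)$, where $b$ is the budget of the join, and with
all other slots of the thread in mode $\work$. During this period, the
slot $i$ positions above $x$ is said to have \emph{height} $i$.

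\begin{lemma}\label{lem:height}
In a period opened by a join of budget $b$, a slot of height $i$ can have
mode $\ask(j)$ only for $j=b-i$. Only slots of height at most $b$ make
probe moves. A slot can take mode $\ok$ through \act{Ask} only if it is
$\rho$ or has height $b$.
\end{lemma}
\begin{proof}
No slot is linked to $x$ during the period, so $x$ never executes
\act{Ask}. A slot of height $i\ge1$ starts in mode $\work$, so its first
probe move is \act{Ask}. By induction on $i$, whenever it executes
\act{Ask} its callee has mode $\ask(b-i+1)$. This forces $i\le b$. The
new mode is $\ok$ if $i=b$ or the slot is $\rho$, and $\ask(b-i)$
otherwise. \qed
\end{proof}

\begin{lemma}\label{lem:three}
In every period, including the first one, each slot of the thread makes
at most three probe moves.
\end{lemma}
\begin{proof}
The probe moves of a slot follow the cyclic order \act{Ask}, \act{Ok},
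\act{Resume}, where \act{Ok} may be skipped. So it suffices to show that
no slot executes \act{Resume} and later \act{Ask} in the same period.
Otherwise, take the earliest such \act{Ask}. Let $y$ execute it, and let
$z$ be the slot in mode $\ask$ linked to $y$. There is no join within the
period, so $z$ was already linked to $y$ when $y$ resumed. At that time
$y$ had mode $\ok$ and $z$ did not have mode $\ask$, so $z$ had mode
$\ok$. Hence $z$ has since executed \act{Resume} and then \act{Ask}. This
contradicts the choice of the earliest such move. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:probes}}

\act{Collect} copies the counter of the collected slot. So the counter at
the bottom of the thread changes only at joins, where it increases by
one. Whatever its initial value, \emph{successive joins to a thread have
consecutive counters}. In the bounded version, we lift these counters to
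consecutive positive integers. A join whose counter is divisible by
$2^k$ but not by $2^{k+1}$ then has budget $2^{\min(k,\kappa)+1}$.

\begin{proof}
(a) Let $b_1,\dots,b_c$ be the budgets of the joins. By
Lemmas~\ref{lem:height} and~\ref{lem:three}, the number of probe moves is
at most
\[
 3L+3\sum_{i=1}^{c}\bigl(\min(b_i,L)+1\bigr).
\]
Let $\ell=\lfloor\log L\rfloor$. If $k$ is the largest integer at most
$\ell$ such that $2^k$ divides the $i$-th counter, then
$\min(b_i,L)\le2^{k+1}$. Among $c$ consecutive integers, at most
$c/2^k+1$ are multiples of $2^k$. Therefore
\[
 \sum_{i=1}^{c}\min(b_i,L)\le
 \sum_{k=0}^{\ell}2^{k+1}\Bigl(\frac{c}{2^k}+1\Bigr)\le2c(\ell+1)+4L .
\]

(b) By Lemma~\ref{lem:stable}, the top of the thread is an orphan for as
long as the thread exists. In particular, the thread never contains
$\rho$. Let $2^k$ be the least power of two that is at least $z$, so that
$2^k<2z$. In the bounded version $k\le\kappa$, because $z\le\Lambda n$.

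Suppose that the thread receives $2^k$ joins. One of them has a counter
divisible by $2^k$, and so a budget $b\ge2^{k+1}$. Let $x$ be the slot
that makes this join. There are at most $z+2^k-1<b$ slots above $x$. By
Lemma~\ref{lem:height}, no slot takes mode $\ok$ through \act{Ask} in the
period that follows. No slot takes it through \act{Ok} either, since this
requires a caller in the thread that already has mode $\ok$. So $x$ stays
in mode $\ask(b)$ until it is erased. It is not collected and nothing
joins it, and the thread ends with it. Hence this join is the last one,
and the thread receives at most $2^k<2z$ joins. \qed
\end{proof}

\section{A BFS Program with Small Memory}
\label{sec:small}

This section proves Proposition~\ref{prop:small}. Faults and the daemon
play no role here. A sequential program cannot afford to cross the
network once for each distance. We let it advance distant parts of the
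BFS frontier independently, and use covers of the graph to find these
parts. Let $\lambda=\lceil\log N\rceil$ and $h=5\lambda$.

\subsection{Sweeps, Families and Labels}

The program first visits and numbers all nodes by a depth-first search in
the home slots. Then $\rho$ calls an auxiliary slot, and all further
calls are auxiliary.

Let $X$ be a set of nodes whose membership can be read from the boards. A
\emph{sweep} from a node of $X$ is a depth-first search of its component
in $G[X]$. It uses the slots of one layer and one marking bit per board,
and it is followed by a second search that clears the marks. On first
reaching a node, a sweep may update the board or call a subroutine that
runs in higher layers, provided that $X$ is not modified. Subroutines
aside, a sweep costs $O(1)$ calls at each node of the component, and it
never calls a slot that is on the stack.

If $C$ is connected and $Y\subseteq C$, we can enumerate the components
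of $G[Y]$, or only those that contain a node with a given mark. We sweep
$C$, and from each suitable node of $Y$ that is not yet flagged we start
a sweep that flags its component. A last sweep of $C$ clears the flags.
This costs $O(1)$ calls at each node of $C$.

A \emph{$j$-family} is a list of sets $X_1,\dots,X_h\subseteq V$ such
that
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item two nodes in the same component of some $G[X_i]$ are at distance at
  most $2^{j+7}\lambda$ in $G$;
\item for each node $v$, some $X_i$ contains all nodes at distance less
  than $2^j$ from $v$.
\end{enumerate}
A family is stored with $h$ bits per board.

Given start times $s:V\to\mathbb N\cup\{\infty\}$, the \emph{label}
$(\delta(v),c(v))$ of a node $v$ is the lexicographically least pair
$(s(u)+\dist(u,v),\,u)$ over all nodes $u$, compared by their numbers. It
is also the least pair among $(s(v),v)$ and the pairs
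$(\delta(u)+1,c(u))$, where $u$ ranges over the \emph{predecessors} of
$v$. These are the neighbors with $\delta(u)=\delta(v)-1$. Note that
$|\delta(u)-\delta(v)|\le\dist(u,v)$ for all $u$ and $v$.

\subsection{Computing Labels from Families}

\begin{lemma}\label{lem:labels}
Let $g\le\lambda$ and $2^g\le2^J\le2^{g+7}\lambda$. Suppose that the
boards hold $s$ and a $j$-family for each $j<g$, and that $\delta<2^J$
everywhere. Then all labels can be computed with $O(\lambda^3)$ calls per
node, $O(\lambda)$ layers, and $O(\lambda)$ further bits per slot and per
board.
\end{lemma}
\begin{proof}
We define a procedure $\mathsf{Solve}(I,C)$, where $I$ is a dyadic
interval of integers and $C$ is a connected set marked on the boards. We
clear all labels and call it with $I=[0,2^J)$ and $C=V$.

If $I=\{\tau\}$, it sweeps $C$. It labels each unlabeled node $v$ that
has $s(v)=\tau$ or has a neighbor labeled with $\delta=\tau-1$. The label
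is computed from $s(v)$ and these neighbors by the recurrence above.

Otherwise it treats the two halves of $I$, the lower one first. Let $I'$
be a half, of length $2^j$. If $j\ge g$, it calls $\mathsf{Solve}(I',C)$.
If $j<g$, it proceeds as follows, where $X_1,\dots,X_h$ is the
$j$-family.
\begin{enumerate}
\item Mark the \emph{seeds}. These are the unlabeled nodes $v\in C$ that
  have $s(v)\in I'$ or a neighbor labeled with $\delta=\min I'-1$.
\item Mark the set $R$, the union over $i$ of the components of
  $G[C\cap X_i]$ that contain a seed.
\item For each component $C'$ of $G[R]$, mark $C'$, call
  $\mathsf{Solve}(I',C')$, and unmark $C'$. Then clear the marks of
  steps 1 and 2.
\end{enumerate}
Each level of the recursion uses its own $O(1)$ layers and $O(1)$ marking
bits. There are $J+1=O(\lambda)$ levels, which gives the bounds on layers
and bits.

\emph{Correctness.} Say that $(I,C)$ is \emph{ready} if
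\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item all labels written so far are correct;
\item a node of $C$ is labeled if and only if its $\delta$ is less than
  $\min I$;
\item for each $v\in C$ with $\delta(v)\in I$, the predecessors of $v$
  are labeled if $\delta(v)=\min I$, and belong to $C$ otherwise.
\end{enumerate}
The initial pair is ready. We prove by induction on $|I|$ that, on a
ready pair, $\mathsf{Solve}$ labels exactly the nodes $v\in C$ with
$\delta(v)\in I$, and does so correctly. For $|I|=1$ this follows from
the recurrence.

Otherwise, we claim that $(I',C)$ is ready when a half $I'$ is treated.
This is immediate for the lower half. For the upper half, it follows once
the nodes of $C$ with $\delta$ in the lower half have been labeled. It
remains to show that treating a half $I'$, with $(I',C)$ ready, labels
correctly and exactly the nodes of $C$ with $\delta\in I'$. If $j\ge g$,
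this is the induction hypothesis. So let $j<g$.

Every seed has $\delta\in I'$: the lower bound comes from (R2), and the
upper bound from the definition of a seed. Conversely, let $v\in C$ have
$\delta(v)\in I'$. Follow predecessors from $v$ until reaching a node $w$
with $\delta(w)=\min I'$ or $\delta(w)=s(w)$. By (R3), this path stays in
$C$ and $w$ is a seed. The path has fewer than $2^j$ edges, so by (F2) it
lies in some $X_i$. Hence $v\in R$.

Now consider a component $C'$ of $G[R]$ when its turn comes. The calls
for earlier components have labeled no node of $C'$, so (R1) and (R2)
hold for $(I',C')$. Let $v\in C'$ have $\delta(v)\in I'$. If
$\delta(v)=\min I'$, its predecessors are labeled. Otherwise they lie in
$C$ and have $\delta\in I'$. So they lie in $R$, and hence in $C'$. Thus
$(I',C')$ is ready, and the induction hypothesis applies to each
component in turn.

\emph{Cost.} Fix a node $v$. The sets passed with a given interval are
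disjoint, so at most one of them contains $v$. There are fewer than
$2^{J-g+1}=O(\lambda)$ intervals of length at least $2^g$. Suppose that
$v$ belongs to a set passed with an interval $I'$ of length $2^j<2^g$. By
(F1), $v$ is within distance $2^{j+7}\lambda$ of a seed, whose $\delta$
lies in $I'$. So $I'$ contains an integer within $2^{j+7}\lambda$ of
$\delta(v)$, which leaves $O(\lambda)$ intervals for each $j$. In total,
$v$ takes part in $O(\lambda^2)$ invocations of $\mathsf{Solve}$. Each of
them costs $O(h)$ calls at $v$, apart from the recursive ones. \qed
\end{proof}

\subsection{Building the Families and Proof of
Proposition~\ref{prop:small}}

\begin{proof}
For $g=0,\dots,\lambda-1$ in turn, we build a $g$-family from the earlier
ones by random shifts \cite{MPX13}. Let $M=2^{g+6}\lambda$ and
$\varepsilon=2^{-g-3}$. The following experiment is repeated
independently for $i=1,\dots,h$. Each node $u$ draws an independent
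geometric variable $\xi(u)$, with $\Pr[\xi(u)\ge a]=(1-\varepsilon)^a$
for $a\in\mathbb N$, and stores only $s(u)=\max(M-\xi(u),0)$. Then
$\delta\le M$. We compute the labels by Lemma~\ref{lem:labels}, with
$2^J$ the least power of two greater than $M$. We let $X_i$ be the set of
nodes that have the same value $c$ as all their neighbors.

The value $c$ is constant on each component of $G[X_i]$, and
$\dist(v,c(v))\le\delta(v)\le M$. This gives (F1).

For (F2), fix a node $v$ and put $Y_u=\xi(u)-\dist(u,v)$. Let
$a=2^{g+1}+1$. Say that $v$ is \emph{padded} if some $Y_u$ exceeds all
the others by at least $a$. Suppose that this holds and that no $\xi$
exceeds $M$. Then $u$ is the unique minimizer of
$s(\cdot)+\dist(\cdot,w)$ for every $w$ within distance $2^g$ of $v$. So
$X_i$ contains all nodes at distance less than $2^g$ from $v$.

To bound the probability of padding, let $E_u$ be the event that $u$ is
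the first node, in the order of the numbers, that maximizes $Y$. Given
the other variables, $E_u$ has the form $\xi(u)\ge\theta$ for some
$\theta\in\mathbb N$, and $\xi(u)\ge\theta+a$ implies that $v$ is padded.
The events $E_u$ partition the probability space, and the geometric law
is memoryless. So $v$ is padded with probability at least
$(1-\varepsilon)^a\ge1-a\varepsilon\ge1/2$.

Suppose that no $\xi$ exceeds its bound $M$ and that, for each $g$, each
node is padded in at least one of the $h$ experiments. By induction on
$g$, all labels are then computed correctly and all families are valid.
Since $\varepsilon M=8\lambda$ and $\lambda\le N\le2^\lambda$, this fails
with probability at most
\[
 \lambda hN e^{-8\lambda}+\lambda N2^{-h}\le5N^{-8}+N^{-3}<1/2 .
\]

Finally, we apply Lemma~\ref{lem:labels} with $g=J=\lambda$, $s(r)=0$,
and $s=\infty$ elsewhere. This yields $\delta(v)=\dist(r,v)$. One more
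sweep writes $d=\delta$ at each node, and a predecessor as the parent of
each node other than $r$. Labels are computed $\lambda h+1$ times, so
$Q=O(\lambda^5)$ suffices. The families take $\lambda h=O(\lambda^2)$
bits per board, and the layers and working bits are reused from one
computation to the next. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With identifiers, or with a randomized root and a known bound on $n$, the
unfair daemon forces neither exponential nor quadratic work. Every
computable static task in a rooted network can be stabilized in
$O(n\log n)$ moves with large states, in expectation in the randomized
case. With randomization and a polynomial bound on $n$, a BFS tree needs
only polylogarithmic memory and a near-linear expected number of moves.

Three questions remain open. The first is whether a deterministic
algorithm for anonymous networks can be near-linear; we only obtain
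$O(n^2\log n)$ there. The second is whether a near-linear number of moves
is compatible with $O(D)$ rounds. The third is whether the factor
$\log n$ is necessary. Our proofs have not been machine-checked. The
deterministic cases rest on one finite case analysis and explicit
counting, so they seem suited to certification in the framework used
in \cite{AB25}.

\end{document}
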